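# On the limits of combining shrinkage and smoothing in covariance estimation based on modified Cholesky decomposition

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* primary 62H12; secondary 62C20, 62J07

*Keywords:* Covariance matrix estimation; Minimax lower bound; Modified Cholesky decomposition; Shrinkage; Smoothing; Sub-exponential vectors

## Abstract

The modified Cholesky factor of a longitudinal covariance matrix is often taken to be both sparse and smooth along its subdiagonals. We study how much the two structures are worth together when the data need not be normal. We assume bounded eigenvalues, at most $s$ nonzero Cholesky coefficients with $p\le s=o(n/\log p)$, and a bound $R$ on their summed squared second differences. For sub-exponential random vectors, the minimax rate in squared Frobenius norm is $(s/n)\log(1+d/s)$, where $d/n$ is the rate under smoothness alone. Up to a logarithm, therefore, no estimator gains more from both structures than from the better one. A suitably tuned local minimizer of the penalized likelihood studied by Liang, Dai and Jin attains this rate, even under an eighth-moment condition. For lighter tails the gains do combine, and the rate depends polynomially on the tail exponent $\alpha\in(1,2]$. We determine it up to a factor $\log^3p$ when $s\le d$, and for all $s$ in the sub-Gaussian case $\alpha=2$. For example, if $s=p^{3/2}$ and $R=1/n$, it is $p^{3\alpha/(3\alpha-1)}/n$ up to logarithms.

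## 1. Introduction

The modified Cholesky decomposition (MCD) of Pourahmadi [1] turns the estimation of a $p\times p$ covariance matrix from $n$ observations into a sequence of regressions. Huang et al. [2] shrank the regression coefficients with an $L_1$ penalty, and Tai [3] added a penalty on their second differences along each subdiagonal. For normal data, Liang, Dai and Jin [4] gave the doubly penalized estimator the squared Frobenius rate $(s+p)\log(p)/n$, where $s$ counts the nonzero coefficients. Lam and Fan [5] had obtained the same rate without smoothing. This raises the question of how far smoothness can improve it.

Minimax theory is available for Gaussian models with sparse Cholesky factors (Verzelen [6]) and for bandable factors (Liu and Ren [7]). Dallakyan and Pourahmadi [8] developed algorithms for several subdiagonal penalties. In regression, Hebiri and van de Geer [9] showed that a smoothing penalty can improve on sparse rates. These results suggest that smoothing over $m$ neighbouring entries should reduce $s$ parameters to about $s/m$.

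One would also expect normality to be inessential. Gaussian rates for covariance estimation persist under a few moments, in both unstructured [10, 11] and sparse [12] problems, and sub-Weibull tails typically cost only logarithmic factors [13]. On the other hand, Kabanava and Rauhut [14] assume convex concentration for sparse Toeplitz matrices, and they ask whether their operator norm bound extends to heavier tails. Romano and Thombs [15] showed that dependence among uncorrelated variables changes the variance of sample autocorrelations.

We show that the two expectations are incompatible. Each structure alone gives the same rate, up to a logarithm, for every tail class we consider. With both structures, and in the range specified in Theorem 2, smoothing over $m$ entries reduces $s$ parameters only to about
$$s/m^{2-2/\alpha},$$
where $\alpha=2$ corresponds to sub-Gaussian and $\alpha=1$ to sub-exponential vectors. At $\alpha=1$ the gain vanishes. The rate of [4] is then exactly minimax, even for very smooth factors (Corollary 1). Oymak et al. [16] proved a related "better of the two" limitation for convex combinations of penalties, whereas ours applies to every estimator. To our knowledge, this dependence of the minimax exponent on $\alpha$ is new.

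We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the entrywise $L_1$ norm, and $A_t$ for row $t$ of $A$. The constants $c,C>0$ depend at most on the fixed quantities $h$, $K$ and $\alpha$ introduced below.

Section 2 describes the estimators and Section 3 states the results. Section 4 illustrates them and Section 5 concludes. The proofs are in the appendices.

## 2. Regularized estimation of the covariance matrix

Let $y\in\mathbb R^p$ be centred with covariance matrix $\Sigma_0$. We observe $n$ independent copies, with sample second-moment matrix $S$. The MCD is
$$T_0\Sigma_0T_0^\top=D_0=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2),\qquad T_0=I-\Phi_0,$$
where $\Phi_0$ is strictly lower triangular. The innovation $\varepsilon_t=(T_0y)_t$ is uncorrelated with $y_1,\dots,y_{t-1}$, but it need not be independent of them. The roughness of a strictly lower triangular $\Phi=(\phi_{tu})$ is
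$$J(\Phi)=\sum_{j\ge1}\sum_{u=1}^{p-j-2}(\phi_{u+j+2,u+2}-2\phi_{u+j+1,u+1}+\phi_{u+j,u})^2 .$$
With $T=I-\Phi$, the objective function of [3, 4], scaled as in Appendix B of [4], is
$$Q(\Phi,D)=\log\det D+\operatorname{tr}(T^\top D^{-1}TS)+\lambda_{sk}\|\Phi\|_1+\lambda_{sm}J(\Phi).\tag{1}$$
The optimal $D$ has entries $T_tST_t^\top$. The likelihood part thus reduces, up to a constant, to
$$F(\Phi)=\sum_t\log(T_tST_t^\top).$$

Let $\mathcal C$ be the set of $\Phi$ whose rows have norm at most $2h$, with $h$ as in A3 below. The *penalized estimator* minimizes (1) over $\Phi\in\mathcal C$ and diagonal $D\succ0$.

We also use a second form of smoothing. Let $m\le p$ be a power of two. Index the $j$th subdiagonal by its columns $u=1,\dots,p-j$, and cut it after every $u=am$ with $a\ge1$ and $(a+1)m\le p-j$. We call the pieces *cells*. Their lengths lie in $[m,2m)$, except that a subdiagonal shorter than $m$ forms one *short* cell.

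Let $\mathcal V_m$ be the space of strictly lower triangular matrices that are affine on every cell, and let $P_m$ be the orthogonal projection onto it. Then $P_1$ is the identity and $\mathcal V_{2m}\subset\mathcal V_m$. The *piecewise affine estimator* minimizes (1) with $\lambda_{sm}=0$ over $\Phi\in\mathcal C\cap\mathcal V_m$. For both estimators we set $\hat\Sigma=\hat T^{-1}\hat D(\hat T^\top)^{-1}$.

## 3. Theoretical results

We work under the following assumptions.

- **A1:** $\Phi_0$ has at most $s$ nonzero entries and $J(\Phi_0)\le R$, where $p\le s\le p^2$ and $R\ge0$ may depend on $n$.
- **A2:** $p\to\infty$ and $s\log(p)/n\to0$.
- **A3:** The eigenvalues of $\Sigma_0$ lie in $[1/h,h]$ for a fixed $h\ge4$.

Assumptions A2 and A3 correspond to the growth and eigenvalue conditions of [4]. The number $s$ is only an upper bound, and $s\ge p$ leaves room for one full subdiagonal, as in an AR(1) model.

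For $1\le\alpha\le2$, let $\mathcal P_\alpha$ be the class of centred distributions that satisfy A1, A3 and
$$\|a^\top y\|_{L_q}\le Kq^{1/\alpha}\|a^\top y\|_{L_2}\qquad\text{for all }a\in\mathbb R^p,\ q\ge2.\tag{2}$$
Here $K$ is fixed and at least as large as a certain absolute constant. Let $\mathcal P_*$ be the class in which (2) is replaced by $\|a^\top y\|_{L_8}\le8K\|a^\top y\|_{L_2}$. Then $\mathcal P_2\subset\mathcal P_\alpha\subset\mathcal P_1\subset\mathcal P_*$, and $\mathcal P_2$ contains all normal distributions satisfying A1 and A3.

All statements concern each of the three losses
$$\|\hat T-T_0\|_F^2,\qquad\|\hat\Sigma-\Sigma_0\|_F^2,\qquad\|\hat\Sigma^{-1}-\Sigma_0^{-1}\|_F^2 .$$
An estimator *attains* $\rho$ over a class if its loss is $O_p(\rho)$ uniformly over the class. We call $\rho$ a *lower bound* if, for all large $n$ and every estimator, some member of the class makes the loss at least $c\rho$ with probability at least $c$. A lower bound that is attained is the *minimax rate*.

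Define
$$d=\min\big\{p^2,\ \max\{p,(nRp^8)^{1/5}\}\big\},\qquad\rho_*=\frac sn\log\Big(1+\frac ds\Big).$$

**Theorem 1.** *Under A1–A3, $\rho_*$ is the minimax rate over both $\mathcal P_1$ and $\mathcal P_*$. More precisely:*

*(i) $\rho_*$ is a lower bound over $\mathcal P_1$.*

*(ii) Put $\beta=\max\{1,d/s\}$ and $\lambda_{sk}=C_0\sqrt{\log(\beta)/n}$, with a suitable $C_0=C_0(h,K)$. Put $\lambda_{sm}=p^8/(d^4\beta)$ if $p^2\ge2d\beta$, and $\lambda_{sm}=0$ otherwise. Then the penalized estimator attains $\rho_*$ over $\mathcal P_*$. With probability tending to one, it is a local minimizer of (1) without the constraint $\mathcal C$.*

**Proof.** See Appendix B. □

The rate $\rho_*$ is that of estimating $s$ nonzero parameters out of $d$. Smoothness lowers the ambient dimension from $p^2$ to $d$, but it does not lower the sparsity. Up to a logarithm, $\rho_*$ equals $\min\{s,d\}/n$.

For lighter tails, define
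$$\gamma=2-\frac2\alpha,\qquad z_0=\max\Big\{1,\Big(\frac s{nR}\Big)^{1/(4+\gamma)}\Big\},\qquad w=\min\Big\{z_0,\frac sp\Big\},\qquad\rho_\alpha=\frac s{n\,w^{\gamma}},$$
with $z_0=\infty$ if $R=0$.

**Theorem 2.** *Assume A1–A3 and let $1<\alpha\le2$.*

*(i) $\rho_\alpha$ is a lower bound over $\mathcal P_\alpha$ if $s\le d$. For $\alpha=2$ it is a lower bound for all $s$.*

*(ii) For all $s$, the rate $\rho_\alpha\log^3p$ is attained over $\mathcal P_\alpha$. It is attained by the estimator of Theorem 1 if $w^\gamma\le\log^2p$, and by a suitably tuned piecewise affine estimator otherwise.*

**Proof.** See Appendix B. □

The condition $s\le d$ says, up to a logarithm, that sparsity alone is at least as useful as smoothness alone.

**Corollary 1.** *Assume A1–A3.*

*(i) If $d\ge sp^\delta$ for a fixed $\delta>0$, the minimax rate over $\mathcal P_1$ is $s\log(p)/n$.*

*(ii) If $s=p^2$, the minimax rate is $d/n$ over each of the classes $\mathcal P_\alpha$ and $\mathcal P_*$.*

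*(iii) If $R\ge s/n$, then over each of these classes $s/n$ is a lower bound and $s\log(p)/n$ is attained.*

**Proof.** Part (i) follows from Theorem 1. For the rest, combine Theorem 1(ii) with Theorem 2(i) at $\alpha=2$, noting that $\rho_2=d/n$ in (ii) and $\rho_2=s/n$ in (iii). □

Part (i) shows that the rate of [4] extends to sub-exponential data and cannot be improved there. Parts (ii) and (iii) show that tails have a polynomial effect only when both structures are present.

**Remark 1.** Suppose that $E(\varepsilon_t\mid y_1,\dots,y_{t-1})=0$ for all $t$. The summands of $Z_j$ in Lemma 2 below are then orthogonal, so Lemma 2(ii) holds with $\alpha=2$ under eighth moments alone. Hence $\rho_2\log^3p$ is attained over this part of $\mathcal P_*$. The slower rates arise from dependence among uncorrelated innovations, and $\alpha$ limits how strong that dependence can be.

## 4. Illustrations

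Table 1 evaluates the results in four settings. In the third row, the rate of [4] is exactly minimax for sub-exponential vectors, yet it can be improved by a factor $p^{3/10}$, up to logarithms, for sub-Gaussian ones.

**Table 1.** The minimax rate multiplied by $n$, up to logarithmic factors.

| Structure | $s$ | $nR$ | $\alpha=1$ | $\alpha=3/2$ | $\alpha=2$ |
|---|---|---|---|---|---|
| Smooth | $p^2$ | $1$ | $p^{8/5}$ | $p^{8/5}$ | $p^{8/5}$ |
| Sparse | $p^{3/2}$ | $\ge p^2$ | $p^{3/2}$ | $p^{3/2}$ | $p^{3/2}$ |
| Both | $p^{3/2}$ | $1$ | $p^{3/2}$ | $p^{9/7}$ | $p^{6/5}$ |
| Both | $p^{13/9}$ | $p^{-7/9}$ | $p^{13/9}$ | $p^{31/27}$ | $p$ |

The hard distributions have a simple longitudinal interpretation. Divide time into periods of length $\ell$. Give each subject a profile $x_1,\dots,x_\ell$ and period amplitudes $\upsilon_1,\upsilon_2,\dots$, all independent standard normal, and set
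$$y_{(a-1)\ell+u}=\upsilon_ax_u .$$
This is a random tensor of the kind studied in [17]. It is sub-exponential and has identity covariance.

At lag $j\ell$, the products $y_ty_{t+j\ell}=\upsilon_a\upsilon_{a+j}x_u^2$ share a common factor throughout a period, and local averaging cannot remove it. The sampling noise therefore has a component that is itself sparse and slowly varying along subdiagonals. Superposing $r$ independent profiles lightens the tails and divides the variance of this component by $r$. After a truncation, $r\approx\ell^{2-2/\alpha}$ profiles suffice for (2). This is the source of the exponent $\gamma$.

## 5. Conclusion and discussion

Under A1–A3, we have found the exact minimax rate for sparse and smooth Cholesky factors of sub-exponential vectors, and shown that the penalized likelihood of [3, 4] attains it. The further gain from combining the two structures is governed by the tail exponent.

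Some questions remain. The bounds in Theorem 2 differ by a factor $\log^3p$, and we have not determined the rate when $1<\alpha<2$ and $s>d$. Our tuning parameters depend on $s$, $R$, $\alpha$, $h$ and $K$, so adaptation is also open.

## Appendix A. Auxiliary results

Throughout, $n$ is large. By A3, $\sigma_t^2\in[1/h,h]$ and $\|T_0\|,\|T_0^{-1}\|\le h$, so $\Phi_0\in\mathcal C$. Put $e_t=\varepsilon_t/\sigma_t^2$ for $t\le p$ and $e_t=0$ for $t>p$. Both $y$ and $e$ have covariance at most $hI$, and linear forms in $e$ are linear forms in $y$. For $u<t$, let $\Xi_{tu}$ be the sample mean of the centred variable $y_ue_t$, and let $\Xi_{tu}=0$ otherwise.

Suppose that a vector $f$ on a cell of length $L\le2m$ vanishes at two consecutive positions. Summing second differences twice gives $|f_u|\le L^{3/2}J(f)^{1/2}$, where $J(f)$ is the roughness within the cell. Thus
$$\|f\|^2\le16m^4J(f),\qquad\|\Phi-P_m\Phi\|_F^2\le16m^4J(\Phi).\tag{3}$$
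The second bound follows from the first by subtracting an affine interpolant on each cell.

**Lemma 1.** *Let $\bar\xi$ be the mean of $n$ independent copies of a centred variable $\xi$ with $E\xi^4\le C$ and $E\xi^2=v\le\bar v$. If $0\le4\tau p\le n\bar v$, then*
$$E\big(|\bar\xi|-2\sqrt{\tau\bar v/n}\big)_+^2\le C(ve^{-\tau}+1/p)/n .$$

**Proof.** We may assume $\tau>0$. Let $\xi'$ be $\xi\,1\{|\xi|\le\sqrt p\}$ minus its mean. Then $E(\bar\xi-\bar\xi')^2\le C/(np)$, so it suffices to treat $\bar\xi'$.

Put $\theta=\sqrt{\tau n/\bar v}$ and $\lambda=2\sqrt{\tau\bar v/n}$. Since $|\theta\xi'/n|\le1$,
$$E\cosh(\theta\bar\xi')-1\le e^{\theta^2v/n}-1\le(\theta^2v/n)e^{\tau}.$$
The identity $\cosh x-1=e^x(1-e^{-x})^2/2$ gives $\theta^2(|x|-\lambda)_+^2\le2e^{-\theta\lambda}\{\cosh(\theta x)-1\}$. As $\theta\lambda=2\tau$, the claim follows. □

**Lemma 2.** *Let $W\subset\{1,\dots,p\}$ be an interval of at most $2m$ integers, where $m\le p$. For fixed weights $|b_u|\le1$, put $Z_j=\sum_{u\in W}b_uy_ue_{u+j}$. Let $\mathcal J$ be a set of positive lags.*

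*(i) Over $\mathcal P_*$, we have $\sum_{j\in\mathcal J}EZ_j^2\le Cm\min\{p,|W+\mathcal J|\}$.*

*(ii) Over $\mathcal P_\alpha$, if $|\mathcal J|\le m$, then $\sum_{j\in\mathcal J}EZ_j^2\le Cm^{3-\gamma}\log^2p$.*

**Proof.** Let $x=(b_uy_u)_{u\in W}$ and $\hat x(\omega)=\sum_ux_u\exp(iu\omega)$.

(i) Replace $e_t$ by zero outside $W+\mathcal J$. By Parseval's identity, the sum of $Z_j^2$ over all integers $j$ is $(2\pi)^{-1}\int_0^{2\pi}|\hat x|^2|\hat e|^2$. Moment equivalence gives $E|\hat x(\omega)|^4\le Cm^2$ and $E|\hat e(\omega)|^4\le C\min\{p,|W+\mathcal J|\}^2$. Now apply the Cauchy–Schwarz inequality.

(ii) Equip $\mathbb R^W$ with the norm $N(f)=\sup_\omega|\hat f(\omega)|$. For $a\in\mathbb R^{\mathcal J}$ we have $\|a*f\|\le\|a\|N(f)$. Moreover,
$$\Big(\sum_{j\in\mathcal J}Z_j^2\Big)^{1/2}\le N(x)\,\Lambda,\qquad\Lambda=\sup_{\|a\|\le1,\ N(f)\le1}\langle a*f,e\rangle .$$
Take $1/4$-nets of the two unit balls, with at most $9^m$ and $9^{2m}$ points. By bilinearity, $\Lambda$ is at most twice the maximum over pairs of net points. Each pair gives a linear form in $e$ with coefficient norm at most one. Hence (2) with $q=4m$ yields $\|\Lambda\|_{L_4}\le Cm^{1/\alpha}$.

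By Bernstein's inequality for trigonometric polynomials, $N(x)$ is at most twice the maximum of $|\hat x|$ over $16m$ equally spaced frequencies. Using (2) with $q=4+\log p$ gives $\|N(x)\|_{L_4}\le C\sqrt m\log p$. The Cauchy–Schwarz inequality finishes the proof, since $1+2/\alpha=3-\gamma$. □

Define $\eta_m(\lambda)^2=\sum_{u<t}(|(P_m\Xi)_{tu}|-\lambda)_+^2$. For every $\Delta$,
$$\langle P_m\Xi,\Delta\rangle\le\lambda\|\Delta\|_1+\eta_m(\lambda)\|\Delta\|_F.\tag{4}$$

**Lemma 3.** *There are constants $C_1,C_2\ge1$ with the following properties.*

*(i) Over $\mathcal P_*$, we have $E\|P_m\Xi\|_F^2\le Cp^2/(mn)$. For $0\le\tau\le2\log p$,*
$$E\,\eta_m\big(2\sqrt{C_1\tau/n}\big)^2\le C(p^2e^{-\tau}/m+p)/n .$$

*(ii) Over $\mathcal P_\alpha$, if $m\le s/p$ and $\bar v=C_2m^{-\gamma}\log^2p$, then*
$$E\,\eta_m\big(2\sqrt{\bar v\log(p)/n}\big)^2\le Cs\bar v/n .$$

**Proof.** On a cell of length $L$, the projection matrix has entries bounded by $C/L$. Each $(P_m\Xi)_{tu}$ is therefore the sample mean of a centred variable with fourth moment at most $C$ and variance $v_{tu}\le C_1$.

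Assign a window $W$ to each cell that is not short. If the cell is $((a-1)m,am]$ and is not the last on its subdiagonal, take $W$ equal to it. If it is the last cell $((a-1)m,p-j]$, take $W=((a-1)m,(a+1)m]\cap[1,p]$. At most $2p/m$ windows occur.

Let $Z_j$ and $Z_j'$ be as in Lemma 2, with weights $1$ and $(u-\min W)/(2m)$. Since $e_t=0$ for $t>p$, both sums run exactly over the cell. The formula for a least squares line shows that
$$v_{tu}\le Cm^{-2}(EZ_j^2+EZ_j'^2)\quad\text{throughout the cell}.\tag{5}$$
By Lemma 2(i), the cells assigned to one window contribute at most $Cp$ to $\sum v_{tu}$.

Next, group the short cells by their length $L\in[m',2m')$, where $m'<m$ is a power of two. Then (5) holds with $m'$ in place of $m$ and $W=[1,2m']$. The lags in a group are consecutive, so $|W+\mathcal J|\le3m'$, and the group contributes at most $Cm'$. All short cells together contribute at most $Cm\le Cp$. Thus $\sum v_{tu}\le Cp^2/m$, and Lemma 1 with $\bar v=C_1$ proves (i).

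For (ii), call a cell exceptional if it is short, or if it is among the $m$ cells of its window with the largest $EZ_j^2+EZ_j'^2$. By (5) and Lemma 2(ii), the exceptional cells contribute at most
$$Cpm^{1-\gamma}\log^2p+Cp\le Cs\bar v$$
to $\sum v_{tu}$. All other entries have $v_{tu}\le\bar v$ if $C_2$ is large enough.

Bound the exceptional entries by their second moments. Apply Lemma 1 with $\tau=\log p$ to the others, which is allowed by A2 because $\bar v\ge p/s$. They contribute at most $Cp/n\le Cs\bar v/n$. □

For $\Delta=\Phi-\Phi_0$, put $G(\Delta)=\sum_t\min\{\Delta_tS\Delta_t^\top,1\}$.

**Lemma 4.** *Uniformly over $\mathcal P_*$, there are an event of probability tending to one and a variable $\Omega=O_p(p/n)$ with the following property. On the event, every $\Phi\in\mathcal C$ satisfies $\|\Delta\|_F^2\le CG(\Delta)$ and*
$$cG(\Delta)-\Omega\le F(\Phi)-F(\Phi_0)+2\langle\Xi,\Delta\rangle\le C\operatorname{tr}(\Delta S\Delta^\top)+\Omega.\tag{6}$$
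*Moreover, suppose that either estimator of Section 2 satisfies $G(\hat\Phi-\Phi_0)=O_p(\rho)$, where $cp/n\le\rho\to0$. Then it attains $\rho$ in all three losses.*

**Proof.** Put $\tilde\sigma_t^2=(T_0ST_0^\top)_{tt}$, so that $E\sum_t(\tilde\sigma_t^2-\sigma_t^2)^2\le Cp/n$. Lemma 3(i) with $m=1$ and $\tau=\log p$ gives
$$\max_t\|\Xi_t\|\le C\sqrt{p\log(p)/n}+O_p(\sqrt{p/n})=o_p(1).$$
Oliveira [18] proved that $S\succeq(1-C\sqrt{p/n})\Sigma_0$ with probability at least $1-2e^{-p}$, where $C$ depends only on the $L_4$–$L_2$ equivalence constant of the linear forms in $y$. For any fixed small $\epsilon>0$, we may therefore work on the event
$$S\succeq I/(2h),\qquad\max_t|\tilde\sigma_t^2/\sigma_t^2-1|\le1/2,\qquad\max_t\|\Xi_t\|\le\epsilon .$$
Since $\|\Delta_t\|\le3h$, we have $\|\Delta_t\|^2\le C\min\{\Delta_tS\Delta_t^\top,1\}$ there.

Let $\tilde\Xi_t=(\sigma_t^2/\tilde\sigma_t^2)\Xi_t$, $a_t=2\langle\tilde\Xi_t,\Delta_t\rangle$ and $q_t=\Delta_tS\Delta_t^\top/\tilde\sigma_t^2$. Then
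$$T_tST_t^\top=\tilde\sigma_t^2(1-a_t+q_t).\tag{7}$$
With $g_t=\min\{q_t,1/4\}$, we have $a_t^2\le g_t/8$ if $\epsilon$ is small. The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ gives
$$-a_t+g_t/4\le\log(1-a_t+q_t)\le-a_t+q_t .$$
Sum over $t$ and replace $\tilde\Xi$ by $\Xi$ using Young's inequality. This proves (6) with $\Omega=C\|\tilde\Xi-\Xi\|_F^2$, which is at most $C\sum_t(\tilde\sigma_t^2-\sigma_t^2)^2$ on the event.

For the last claim, $G<1$ with probability tending to one, and then $\sum_tq_t\le CG$. By (7), $\|\hat D-D_0\|_F^2=O_p(\rho)$. Hence $\hat T$, $\hat D$ and their inverses have bounded operator norms with probability tending to one. The product formulas for $\hat\Sigma$ and $\hat\Sigma^{-1}$ give the other two losses. □

## Appendix B. Proofs of Theorems 1 and 2

### B.1. Upper bounds

**Proof of Theorem 1(ii).** Let $m$ be the largest power of two not exceeding $\max\{1,p^2/(d\beta)\}$. Thus $\lambda_{sm}>0$ exactly when $m\ge2$. Take $C_0=4\sqrt{2C_1}$, and write $\eta=\eta_m(\lambda_{sk}/2)$ and $\Delta=\hat\Phi-\Phi_0$.

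For powers of two $m'<m$, we have $P_{m'}-P_{2m'}=P_{m'}(I-P_{2m'})$. Telescoping and (3) give
$$\langle\Xi-P_m\Xi,\Delta\rangle\le\zeta J(\Delta)^{1/2},\qquad\zeta=16\sum_{m'<m}m'^2\|P_{m'}\Xi\|_F .$$
Lemma 3(i) shows that $E\zeta^2\le Cp^2m^3/n$, and $\zeta=0$ if $m=1$.

Compare the objective at $\hat\Phi$ and at $\Phi_0$. We use (4), (6) and the two inequalities
$$\|\Delta\|_1+\|\Phi_0\|_1-\|\hat\Phi\|_1\le2\sqrt s\,\|\Delta\|_F,\qquad J(\hat\Phi)\ge J(\Delta)/2-R .$$
They yield
$$cG(\Delta)\le\Omega+2(\lambda_{sk}\sqrt s+\eta)\|\Delta\|_F+2\zeta J(\Delta)^{1/2}-\lambda_{sm}J(\Delta)/2+2\lambda_{sm}R .$$
Consequently,
$$G(\Delta)\le C\big(\Omega+s\lambda_{sk}^2+\eta^2+\zeta^2/\lambda_{sm}+\lambda_{sm}R\big),$$
with the last two terms absent if $m=1$.

Note that $d/\beta=\min\{s,d\}\ge p$ and $m\ge p^2/(2d\beta)$. Lemma 3(i) with $\tau=2\log\beta$ gives $E\eta^2\le Cd/(n\beta)$. If $m\ge2$, then $d<p^2$, so $nRp^8\le d^5$. In that case $\lambda_{sm}R\le d/(n\beta)$ and $E\zeta^2/\lambda_{sm}\le Cd/(n\beta^2)$. Therefore
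$$G(\Delta)=O_p\big((s\log\beta+\min\{s,d\})/n\big)=O_p(\rho_*),$$
and Lemma 4 applies. Since $\rho_*\to0$, the constraint $\mathcal C$ is inactive with probability tending to one. □

**Proof of Theorem 2(ii).** If $w^\gamma\le\log^2p$, then $\rho_*\le C\rho_\alpha\log^3p$ and Theorem 1(ii) suffices.

Otherwise $w>1$, so $Rw^4\le\rho_\alpha$, and $\rho_\alpha\log^3p\to0$ by A2. Let $m$ be the largest power of two not exceeding $w$. With $\bar v$ as in Lemma 3(ii), take $\lambda_{sk}=4\sqrt{\bar v\log(p)/n}$ and $\eta=\eta_m(\lambda_{sk}/2)$.

Define $\Phi^*\in\mathcal V_m$ to equal $P_m\Phi_0$ on the cells in which at least a quarter of the entries of $\Phi_0$ are nonzero, and zero on the other cells. Then $\Phi^*$ has at most $4s$ nonzero entries. On each of the other cells, $\Phi_0$ either vanishes or has two consecutive zeros. By (3), $\Delta^*=\Phi^*-\Phi_0$ satisfies $\|\Delta^*\|_F^2\le16\rho_\alpha$. Hence $\Phi^*\in\mathcal C$ and $\operatorname{tr}(\Delta^*S\Delta^{*\top})=O_p(\rho_\alpha)$.

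Compare the objective at $\hat\Phi$ and at $\Phi^*$, using both sides of (6). Because $\hat\Phi-\Phi^*\in\mathcal V_m$, its inner product with $\Xi$ equals that with $P_m\Xi$, and (4) applies. With $\Delta=\hat\Phi-\Phi_0$, we obtain
$$cG(\Delta)\le2\Omega+C\operatorname{tr}(\Delta^*S\Delta^{*\top})+C(\lambda_{sk}\sqrt s+\eta)(\|\Delta\|_F+\|\Delta^*\|_F).$$
Lemma 3(ii) and $\rho_\alpha\ge p/n$ give $G(\Delta)=O_p(\rho_\alpha\log^3p)$. Lemma 4 completes the proof. □

### B.2. The hard distributions

In all our examples $D_0=I$, $\|\Phi_0\|_F\to0$, and $\Phi_0$ is supported in the lower left square block of order $\lfloor p/2\rfloor$. Thus A3 holds. Since $\Phi_0^2=0$, the corresponding blocks of $\Sigma_0$ and $\Sigma_0^{-1}$ are those of $\Phi_0$ and $-\Phi_0$. It therefore suffices to prove lower bounds for estimating $\Phi_0$.

For an integer $\ell\ge1$, let $b_u=\sin^2\{\pi u/(\ell+1)\}$, $1\le u\le\ell$. Then $\|b\|^2\asymp\ell$, and the extension of $b$ by zero has second differences bounded by $C\ell^{-2}$. If $\Phi$ consists of multiples of $b$ on disjoint segments of subdiagonals, it follows that
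$$J(\Phi)\le C\ell^{-4}\|\Phi\|_F^2.\tag{8}$$

**Trimmed Gaussian matrices.** Let $\varphi$ be the standard normal density on $a_1\times a_2$ matrices. Put
$$\chi(H)=\min\big\{1,(2\sqrt{a_1}+2\sqrt{a_2}+1-\|H\|)_+\big\},$$
and let $f$ be the density proportional to $\chi^2\varphi$. Under $\varphi$ we have $E\|H\|\le\sqrt{a_1}+\sqrt{a_2}$, so Markov's inequality gives $f\le2\varphi$.

The law $f$ is invariant under signed permutations of rows and of columns. Its entries are thus centred and uncorrelated, with a common variance. This variance lies in $[c,2]$ because $f\le2\varphi$, and we rescale it to one. The resulting *trimmed* matrix $H$, whose density we again call $f$, satisfies for every $A$
$$\|H\|^2\le C(a_1+a_2),\qquad Ee^{\langle A,H\rangle}\le e^{C\|A\|_F^2},\qquad\big\|\sqrt{f(\cdot-A)}-\sqrt f\big\|_{L_2}^2\le C\|A\|_F^2.\tag{9}$$
For the second bound, use symmetry and $f\le2\varphi$ to compare $E\cosh\langle A,H\rangle-1$ with its Gaussian value. For the third, note that $\chi$ is 1-Lipschitz in the Frobenius norm and at most one. The derivative of $\chi\sqrt\varphi$ in direction $A$ therefore has $L_2$ norm at most $\frac32\|A\|_F$.

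**Construction.** Fix positive integers $g,k,\ell,r$ with $2gk\ell\le p$. We form $g$ independent groups, each with its own $k\times k$ parameter matrix $B$. Within a group, take independent matrices $X$ of size $\ell\times r$, $U$ and $V$ of size $r\times k$, and $N$ of size $\ell\times k$. Here $N$ is standard Gaussian, while $X,U,V$ are all trimmed or all standard Gaussian. Set
$$Y=\frac{XU}{\sqrt r},\qquad Y'=\frac{\operatorname{diag}(b)\,X(UB^\top+V)}{\sqrt r}+\{I-\operatorname{diag}(b)^2\}^{1/2}N.\tag{10}$$
The vector $y$ lists all the $\operatorname{vec}(Y)$, then $p-2gk\ell$ independent standard normal variables, and then all the $\operatorname{vec}(Y')$.

The entries of $Y$ and of $Y'-\operatorname{diag}(b)YB^\top$ are uncorrelated with unit variance. Hence $D_0=I$, and $\Phi_0$ has one block $B\otimes\operatorname{diag}(b)$ for each group. Each entry of $B$ produces one multiple of $b$ on a subdiagonal, so (8) applies.

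The data depend on $B$ only through $(U,UB^\top+V)$. In the trimmed case, (9) shows that changing one entry of one $B$ by $\delta$ moves the law of the sample by at most
$$Cnr\delta^2\tag{11}$$
in squared Hellinger distance.

**Lemma 5.** *Let $1\le\alpha\le2$ and $\kappa=\min\{k,\ell\}$. In the trimmed case with $r=\lceil\kappa^\gamma\rceil$, the vector $y$ satisfies (2) with an absolute constant $K$. In the Gaussian case with $r=1$, it does so for $\alpha=1$.*

**Proof.** It suffices to treat a unit linear form in $\varepsilon=T_0y$. Such a form is the sum of a normal variable of variance at most one and two variables of the type
$$\Gamma=r^{-1/2}\sum_{i=1}^g\langle\Theta_i,X_iU_i\rangle,\qquad\sum_i\|\Theta_i\|_F^2\le1,$$
the second having $V_i$ in place of $U_i$.

By the second bound in (9), $Ee^{\theta\Gamma}$ can only increase if we replace first the $U_i$, and then the $X_i$, by suitable constant multiples of standard Gaussian matrices. Let $\nu_j$ run over the singular values of all the $\Theta_i$. The Gaussian calculation gives
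$$Ee^{\theta\Gamma}\le\prod_j(1-C\theta^2\nu_j^2/r)^{-r/2}\le e^{C\theta^2}\qquad\text{for }|\theta|\le c\sqrt r .$$
Hence $\|\Gamma\|_{L_q}\le C(\sqrt q+q/\sqrt r)$, which settles the Gaussian case. In the trimmed case with $q\le\kappa$, it gives $\|\Gamma\|_{L_q}\le Cq^{1-\gamma/2}=Cq^{1/\alpha}$.

For $q>\kappa$, condition on the $X_i$ if $\ell\le k$, and on the $U_i$ otherwise. Since $r\le\kappa$, the conditioned matrices have squared norm at most $C\kappa$. By (9), $\Gamma$ is conditionally sub-Gaussian with variance proxy $C\kappa/r$. Therefore $\|\Gamma\|_{L_q}\le C\sqrt{q\kappa^{1-\gamma}}\le Cq^{1/\alpha}$. □

### B.3. Lower bounds

We use Assouad's lemma [19] in the following form. Suppose that the parameters form a hypercube with $M$ orthogonal edges of squared length $\vartheta$, and that neighbouring laws have total variation distance at most $1/2$. Then $M\vartheta$ is a lower bound. Indeed, the vertex nearest to any estimator has average expected Hamming error at least $M/4$. For some true vertex, this error is thus at least $M/8$ with probability at least $1/8$.

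**Step 1: $p/n$ is a lower bound over $\mathcal P_2$ for every $R\ge0$.** Use (10) with trimmed matrices, $g=k=r=1$, $\ell=\lfloor p/2\rfloor$ and $B\in\{0,c/\sqrt n\}$, but replace $b$ by the vector of ones. Then $\Phi_0$ is constant on one entire subdiagonal and zero elsewhere, so $J(\Phi_0)=0$. Lemma 5 applies unchanged with $\kappa=1$. Now use (11) and Assouad's lemma with $M=1$.

**Step 2: for $1\le\alpha\le2$ and $1\le z\le p^2/s$, a lower bound over $\mathcal P_\alpha$ is**
$$\min\Big\{\frac s{n\min\{z,s/p\}^\gamma},\ Rz^4\Big\}.\tag{12}$$
Take $\ell=\lceil z/4\rceil$ and $k=\lceil s/(4p)\rceil$. Since $\lceil a/4\rceil\le\max\{1,a/2\}$, we have $2k\ell\le p$. With $g=\lfloor p/(2k\ell)\rfloor$, it follows that $s/16\le gk^2\ell\le s$.

Use trimmed matrices with $r$ as in Lemma 5. Let each of the $gk^2$ parameter entries be $0$ or $\delta$, where
$$\delta^2=c\min\{1/(nr),\,R\ell^4/s\}.$$
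Then $\|\Phi_0\|_F^2\le s\delta^2\to0$, and (8) gives $J(\Phi_0)\le R$ for small $c$. By (11) and Assouad's lemma, $gk^2\|b\|^2\delta^2\asymp s\delta^2$ is a lower bound. This has the order of (12).

**Step 3: $\rho_\alpha$ is a lower bound over $\mathcal P_\alpha$ for $1\le\alpha\le2$ and $s\le d$.** If $s=p$, this is Step 1. Otherwise $d>p$, so $s^5\le nRp^8$. This means that $R(p^2/s)^4\ge s/n$, and it implies $z_0\le p^2/s$.

If $z_0\le s/p$, take $z=z_0$ in (12) and use $Rz_0^4\ge s/(nz_0^\gamma)$. If $z_0>s/p$, take $z=p^2/s$. In both cases (12) is at least $\rho_\alpha$.

**Proof of Theorem 2(i).** After Step 3, only the case $\alpha=2$ with general $s$ remains. If $w=s/p$, then $\rho_2=p/n$ and Step 1 applies.

Otherwise $w=z_0\le p$. Put $\ell=\lceil z_0/16\rceil$. The lower left block contains at least $cp^2/\ell$ disjoint subdiagonal segments of length $\ell$. Choose $M\asymp s/\ell$ of them with $M\ell\le s$, and place $0$ or $\delta b$ on each, where $\delta^2=c/(n\ell)$. Take $y$ to be normal with $D_0=I$.

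By (8) and $z_0^5\ge s/(nR)$, we have $J(\Phi_0)\le R$ for small $c$. Neighbouring laws have Kullback–Leibler divergence $n\delta^2\|b\|^2/2\le c$. Assouad's lemma gives the lower bound $M/n\asymp\rho_2$. □

**Proof of Theorem 1(i).** Let $A$ be a large absolute constant. If $d\le As$, apply Step 3 with $\alpha=1$ to the subclass with sparsity $\min\{s,d\}$. This gives the lower bound $\min\{s,d\}/n\asymp\rho_*$.

Now suppose that $d>As$. Then $d>p$, so $d^5\le nRp^8$. Use (10) with Gaussian matrices and
$$g=r=1,\qquad\ell=\lceil p^2/d\rceil,\qquad k=\lfloor p/(2\ell)\rfloor,\qquad M=\lfloor s/\ell\rfloor .$$
We have $M\ge A/4$ and $k^2/M\ge d/(32s)$.

The sparse Varshamov–Gilbert bound [20, Lemma 4.10] applies because $k^2\ge4M$. It provides at least $\exp\{cM\log(k^2/M)\}$ subsets of the $k^2$ positions, each of size $M$, whose pairwise symmetric differences have size at least $M/2$. Let $B$ equal $\delta$ on one such subset and zero elsewhere, where $\delta^2=c'\log(d/s)/n$ and $c'$ is small.

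Each resulting $\Phi_0$ has at most $s$ nonzero entries, and $\|\Phi_0\|_F^2\le s\delta^2\to0$. By (8),
$$J(\Phi_0)\le Cc'\Big(\frac d{p^2}\Big)^4\frac sn\log\frac ds\le Cc'\frac{d^5}{np^8}\le R .$$
Together with Lemma 5, this places all these distributions in $\mathcal P_1$.

The Kullback–Leibler divergence between two sample laws is at most that between the corresponding samples of $(U,UB^\top+V)$. The latter is
$$\frac n2\|B-B'\|_F^2\le c'M\log(d/s).$$
For small $c'$, this is a small fraction of the logarithm of the number of hypotheses. The Cholesky factors are separated in squared Frobenius norm by at least $\|b\|^2M\delta^2/2\asymp\rho_*$. Fano's lemma [19] completes the proof. □

## References

[1] M. Pourahmadi, Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation, Biometrika 86 (1999) 677–690.

[2] J.Z. Huang, N. Liu, M. Pourahmadi, L. Liu, Covariance matrix selection and estimation via penalised normal likelihood, Biometrika 93 (2006) 85–98.

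[3] W. Tai, Regularized Estimation of Covariance Matrices for Longitudinal Data through Smoothing and Shrinkage, Ph.D. thesis, Columbia University, 2009.

[4] Y. Liang, D. Dai, S. Jin, On convergence of regularized covariance estimator based on modified Cholesky decomposition, J. Multivariate Anal. 212 (2026) 105553.

[5] C. Lam, J. Fan, Sparsistency and rates of convergence in large covariance matrix estimation, Ann. Statist. 37 (2009) 4254–4278.

[6] N. Verzelen, Adaptive estimation of covariance matrices via Cholesky decomposition, Electron. J. Stat. 4 (2010) 1113–1150.

[7] Y. Liu, Z. Ren, Minimax estimation of large precision matrices with bandable Cholesky factor, Ann. Statist. 48 (2020) 2428–2454.

[8] A. Dallakyan, M. Pourahmadi, Fused-lasso regularized Cholesky factors of large nonstationary covariance matrices of longitudinal data, arXiv:2007.11168, 2020.

[9] M. Hebiri, S. van de Geer, The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods, Electron. J. Stat. 5 (2011) 1184–1226.

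[10] S. Mendelson, N. Zhivotovskiy, Robust covariance estimation under $L_4$–$L_2$ norm equivalence, Ann. Statist. 48 (2020) 1648–1664.

[11] R.I. Oliveira, Z.F. Rico, Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails, Ann. Statist. 52 (2024) 1953–1977.

[12] M. Avella-Medina, H.S. Battey, J. Fan, Q. Li, Robust estimation of high-dimensional covariance and precision matrices, Biometrika 105 (2018) 271–284.

[13] A.K. Kuchibhotla, A. Chakrabortty, Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression, Inf. Inference 11 (2022) 1389–1456.

[14] M. Kabanava, H. Rauhut, Masked Toeplitz covariance estimation, arXiv:1709.09377, 2017.

[15] J.P. Romano, L.A. Thombs, Inference for autocorrelations under weak assumptions, J. Amer. Statist. Assoc. 91 (1996) 590–600.

[16] S. Oymak, A. Jalali, M. Fazel, Y.C. Eldar, B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, IEEE Trans. Inform. Theory 61 (2015) 2886–2908.

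[17] R. Vershynin, Concentration inequalities for random tensors, Bernoulli 26 (2020) 3139–3162.

[18] R.I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903, Theorem 3.1; published version in Probab. Theory Related Fields 166 (2016) 1175–1194.

[19] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[20] P. Massart, Concentration Inequalities and Model Selection, Lecture Notes in Mathematics 1896, Springer, Berlin, 2007.
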